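# ADAPTIVE ESTIMATION OF THE MEMORY PARAMETERS OF A GAUSSIAN VECTOR SERIES: HOW THE OPTIMAL RATE DEPENDS ON DIMENSION AND PHASE

Claude

*Autonomous unpublished manuscript*

Contents:

Abstract

1. Introduction
2. Lower bound
3. Upper bound
4. Additional lemmas
5. Proofs of Lemmas 3.1 and 3.2

References

## Abstract

The memory parameter of a scalar Gaussian series with local smoothness $\beta$ has minimax rate $n^{-r}$, $r=\beta/(2\beta+1)$. We find the minimax rate for the memory parameters of a stationary Gaussian series of fixed dimension $p$ when the linear combinations that carry them are unknown, as under fractional cointegration. The spectral density is a matrix power law up to a relative error $O(\lambda^\beta)$. In some unknown coordinates its exponent is bounded and its scale matrix is well conditioned. The memory parameters stay away from $\pm1/2$.

If the phase at frequency zero is unknown, or is known to vanish, the minimax rate is $n^{-r/p}$. It improves to $n^{-r/k}$ if at most $k$ memory parameters can be close together. If the exponent is diagonal in those coordinates and the phase is known to be that of one-sided fractional filters, the rate is $n^{-r}$ in every dimension. In each case, adaptation to unknown $\beta$ under quadratic loss replaces $n$ by $n/\log n$, and a rule based on averaged periodograms attains the resulting rate for all $\beta>0$.

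The main tool is a sharp extension of Ostrowski's eigenvalue perturbation theorem. If two bounded real $p\times p$ matrices generate flows that change the lengths of all vectors alike, up to $\varepsilon$ over a unit time interval, then the real parts of their eigenvalues agree up to $O(\varepsilon^{1/p})$.

**Keywords:** Long range dependence; fractional cointegration; operator self-similarity; minimax rates; adaptive bandwidth selection; eigenvalue perturbation.

**JEL classification nos:** C13, C14, C32.

## 1 Introduction.

Let $X_1,\dots,X_n$ be a sample from a stationary Gaussian series in $\mathbb R^p$ with unknown mean and $\operatorname{Cov}(X_{t+h},X_t)=\int_{-\pi}^{\pi}e^{ih\lambda}f(\lambda)\,d\lambda$, where

$$f(\lambda)=P\lambda^{-D}\{\Gamma+\Delta(\lambda)\}\lambda^{-D^T}P^T,\qquad 0<\lambda\le\pi. \tag{1.1}$$

Here $P$ is real and nonsingular, $D$ is real, $\Gamma$ is Hermitian positive definite, and $\Delta(\lambda)\to0$ as $\lambda\to0$. The *memory parameters* $d_1\le\dots\le d_p$ are the real parts of the eigenvalues of $D$. They are determined by $f$, since the $j$-th smallest eigenvalue of $f(\lambda)$ is $\lambda^{-2d_j+o(1)}$.

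For diagonal $D$, the $d_j$ are the memory parameters of the components of $P^{-1}X_t$. The rows of $P^{-1}$ belonging to the smaller ones are fractional cointegrating vectors. A general $D$ gives the scaling of operator fractional Brownian motion; see Didier and Pipiras (2012).

Fix $p$, $M>1$ and $\delta\in(0,1/2)$, and write $\|\cdot\|$ for the spectral norm. Let $\Theta$ be the set of $\theta=(P,D,\Gamma)$ such that

$$\|D\|\le M,\qquad \max_j|d_j|\le\tfrac12-\delta,\qquad M^{-1}I\le\Gamma\le MI .$$

No bound is placed on $P$. The arguments of the entries of $\Gamma$ are the phases at frequency zero (Robinson, 2008; Kechagias and Pipiras, 2015), and $\Theta$ leaves them free. Two subsets correspond to the usual specifications of the phase.

* In $\Theta_0$, $D$ is diagonal and $\Gamma$ is real. This is the zero-phase specification of Lobato (1999).
* In $\Theta_+$, $D$ is diagonal and $e^{i\pi D/2}\Gamma e^{-i\pi D/2}$ is real. This is the phase produced by one-sided fractional integration, as in Shimotsu (2007).

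For $1\le k\le p$ and $g>0$, call $D$ *$(k,g)$-spaced* if $d_{j+k}-d_j\ge g$ for all $j\le p-k$. This is no restriction when $k=p$. Let $\Theta(k,g)$ and $\Theta_0(k,g)$ be the corresponding subsets of $\Theta$ and $\Theta_0$. For $\Theta'\subset\Theta$ and $\beta>0$, let $\mathcal F(\beta,\Theta')$ consist of the spectral densities (1.1) with

$$\theta\in\Theta',\qquad \|\Delta(\lambda)\|\le M(\lambda/\pi)^\beta ,\quad 0<\lambda\le\pi.$$

Put $r=r(\beta)=\beta/(2\beta+1)$.

For $p=1$, Giraitis, Robinson and Samarov (1997) proved that the minimax rate is $n^{-r}$; Soulier (2010) treats more general remainders. Giraitis, Robinson and Samarov (2000), cited below as GRS, placed the best rate for unknown $\beta$ between $(\log n/n)^r$ and $(\log^2n/n)^r$. They left the exact rate open and drew attention to Lobato's multivariate estimator. Adaptation in the scalar case was pursued by Iouditsky, Moulines and Soulier (2001), under global smoothness conditions, and by Andrews and Sun (2004).

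For $p>1$, Robinson (1995), Lobato (1999) and Shimotsu (2007) take $P=I$ and obtain the same rates as for scalar series. Unknown mixing is allowed by Chen and Hurvich (2006), by Robinson (2008) for $p=2$, and by Abry and Didier (2018) for operator fractional Brownian motion. These are results at a fixed parameter value, so unequal memory parameters stay a fixed distance apart. They do not say how accurately the $d_j$ can be estimated when no such separation is known.

We answer that question for every $p$. The optimal rates of root mean squared error are as follows, with $g$ small and fixed.

| Parameter set | $\beta$ known | $\beta$ unknown |
|---|---|---|
| $\Theta$ or $\Theta_0$ | $n^{-r/p}$ | $(\log n/n)^{r/p}$ |
| $\Theta(k,g)$ or $\Theta_0(k,g)$ | $n^{-r/k}$ | $(\log n/n)^{r/k}$ |
| $\Theta_+$ | $n^{-r}$ | $(\log n/n)^{r}$ |

For example, when $\beta=2$ the scalar rate $n^{-2/5}$ becomes $n^{-1/5}$ for two series and $n^{-1/10}$ for four, over $\Theta$ or $\Theta_0$. The lower bound holds for each $d_j$ separately, including the largest. It arises with diagonal $D$ and well conditioned $P$ and $\Gamma$. The upper bound shows that Jordan blocks and complex eigenvalues do not make the rate any worse.

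When $P$ is known and $D$ is diagonal, the specification of the phase has no effect on the rate. The table shows that it changes the exponent when $P$ is unknown. Finite mixtures, whose minimax rate depends on the number of components that may merge, offer an analogy (Heinrich and Kahn, 2018). For $p=1$ our estimator attains the lower bound of GRS, with $|d_1|\le1/2-\delta$ and no prior bounds on $\beta$.

The cause of the slow rate is easy to describe. In suitable coordinates, and as a function of $x=-\log\lambda$, a zero-phase power law is the curve $e^{xD}e^{xD^T}$. Its first derivative at $x=0$ reveals only $D+D^T$. The skew-symmetric part of $D$ also affects the eigenvalues, and one of its entries can stay hidden until the $p$-th derivative. The one-sided phase exposes the skew-symmetric part directly.

The harder task is to show that nothing worse can happen. Ostrowski's theorem (see Bhatia, 1997, Chapter VIII) bounds the change in the eigenvalues by a multiple of $\|\tilde D-D\|^{1/p}$. It does not settle our problem, because the curve need not determine $D$ at all. Lemma 3.1 obtains the same exponent from closeness of the curves alone.

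Section 2 gives the lower bounds. Section 3 defines the estimators and derives the upper bounds from two lemmas. These are proved in Section 5, after the algebraic work of Section 4.

## 2 Lower bound.

**Theorem 2.1** *Let $\beta>0$, $1\le k\le p$, $1\le j\le p$ and $0<g\le(1-2\delta)/(4p)$. Put $\mathcal F=\mathcal F(\beta,\Theta_0(k,g))$.*

*(a) With the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ n^{2r/k}\inf_{\tilde d}\sup_{f\in\mathcal F}E_f(\tilde d-d_j)^2>0 .$$

*(b) Suppose that, for some $\eta>0$, the estimators $\tilde d_n$ have maximum quadratic risk $O(n^{-2r/k-\eta})$ over the members of $\mathcal F$ with $\Delta\equiv0$. Then*

$$\liminf_{n\to\infty}\ (n/\log n)^{2r/k}\sup_{f\in\mathcal F}E_f(\tilde d_n-d_j)^2>0 .$$

*With $k=1$, both statements also hold for $\mathcal F=\mathcal F(\beta,\Theta_+)$.*

By Theorem 3.1 below, the hypothesis of (b) is met by any estimator that comes within a power of $\log n$ of the minimax rate for some $\beta'>\beta$. So (b) bounds the adaptive rate.

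The proof uses a two-point argument, as in GRS. The two points come from the next lemma, whose matrices are in the Schwarz form familiar from stability theory.

**Lemma 2.1** *For each $k\ge1$ there are real $k\times k$ matrices $Z_0,Z_1$ with the following properties, where $F_\iota(x)=e^{xZ_\iota}e^{xZ_\iota^T}$, $\iota=0,1$.*

*(i) $F_\iota(x)=R_\iota e^{xD_\iota}\Gamma_\iota e^{xD_\iota}R_\iota^T$, where all matrices are real, $D_\iota$ is diagonal and positive, and $M^{-1}I\le\Gamma_\iota\le MI$.*

*(ii) $D_0$ and $D_1$ have no eigenvalue in common.*

*(iii) $F_0$ and $F_1$ are nondecreasing, and $\|F_1(x)-F_0(x)\|\le C|x|^ke^{C|x|}$ for all real $x$.*

PROOF OF LEMMA 2.1: For $k=1$ take $Z_0=1$ and $Z_1=2$.

For $k\ge2$ let $D_0=\operatorname{diag}(a_1,\dots,a_k)$ with $0<a_1<\dots<a_k$. Let $\Gamma_0$ have entries $2\sqrt{a_ia_l}/(a_i+a_l)$. Choose the ratios $a_{i+1}/a_i$ so large that $M^{-1}I<\Gamma_0<MI$. We have $D_0\Gamma_0+\Gamma_0D_0=2vv^T$ with $v_i=\sqrt{a_i}$. Put $R_0=\Gamma_0^{-1/2}$, $Z_0=R_0D_0R_0^{-1}$ and $y=R_0v$. Then $Z_0+Z_0^T=2yy^T$.

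The vectors $y,Z_0y,\dots,Z_0^{k-1}y$ are independent, because the $a_i$ are distinct and no $v_i$ vanishes. Orthonormalize them to get $e_1,\dots,e_k$. In this basis $Z_0$ is a Hessenberg matrix with symmetric part $\|y\|^2e_1e_1^T$. Therefore

$$Z_0=\|y\|^2e_1e_1^T+\sum_{i=1}^{k-1}b_i(e_{i+1}e_i^T-e_ie_{i+1}^T),\qquad b_i>0 .$$

Obtain $Z_1$ by increasing $b_{k-1}$ slightly. The eigenvalues of $Z_0$ are simple and positive. Hence $Z_1=R_1D_1R_1^{-1}$, with $D_1$ diagonal and positive and $R_1$ real and close to $R_0$. Now (i) holds with $\Gamma_\iota=(R_\iota^TR_\iota)^{-1}$.

The characteristic polynomials of the leading submatrices satisfy $\chi_0=1$ and $\chi_i(z)=z\chi_{i-1}(z)+b_{i-1}^2\chi_{i-2}(z)$ for $i\ge2$. A common eigenvalue of $Z_0$ and $Z_1$ would be a nonzero root of $\chi_{k-2}$, and hence of $\chi_{k-1}$. By the recursion it would then be a root of $\chi_0$. This proves (ii).

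Both matrices have symmetric part $yy^T$, so

$$F_\iota(x)=I+2\int_0^x(e^{uZ_\iota}y)(e^{uZ_\iota}y)^T\,du .$$

Since $Z_1-Z_0$ annihilates $e_1,\dots,e_{k-2}$, we have $Z_1^iy=Z_0^iy$ for $i\le k-2$. Thus $\|e^{uZ_1}y-e^{uZ_0}y\|\le C|u|^{k-1}e^{C|u|}$, and (iii) follows. $\square$

PROOF OF THEOREM 2.1: Let $\ell_n=1$ for (a) and $\ell_n=\log n$ for (b). With small constants $\gamma,c_0>0$, define

$$h=(\gamma\ell_n/n)^{1/(2\beta+1)},\qquad s=(c_0h^\beta)^{1/k},\qquad x(\lambda)=s\log(h/|\lambda|).$$

Take $n$ so large that $x(\pi)\ge-1$. Consider the $k$-dimensional spectral densities

$$f_0(\lambda)=F_0(x(\lambda)),\qquad f_1(\lambda)=\begin{cases}F_1(x(\lambda)),&|\lambda|\le h,\\ f_0(\lambda),&h<|\lambda|\le\pi.\end{cases}$$

By Lemma 2.1, $f_\iota$ has the form (1.1) with parameter $(R_\iota h^{sD_\iota},sD_\iota,\Gamma_\iota)$. The remainder of $f_0$ is zero. That of $f_1$ vanishes for $\lambda\le h$, and for $\lambda>h$ its norm is at most

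$$Cs^k\log^k(\lambda/h)\le C_\beta s^k(\lambda/h)^\beta=C_\beta c_0\lambda^\beta\le M(\lambda/\pi)^\beta$$

if $c_0$ is small.

To both series append the same $p-k$ independent components, with spectral densities $|\lambda|^{-2d}$. Their values of $d$ are distinct nonzero multiples of $2g$ in $[-2pg,2pg]$, of which $\min(j-1,p-k)$ are negative. For large $n$ both extended densities lie in $\mathcal F$. When $k=1$ they also lie in $\mathcal F(\beta,\Theta_+)$. By Lemma 2.1(ii), their values of $d_j$ differ by some $2u\ge cs$.

Let $Q_\iota$ be the two laws of the sample, with mean zero. The appended components do not affect the Kullback–Leibler divergence $K$. Let $T_\iota$ be the covariance matrix of $n$ observations with spectral density $f_\iota$. By monotonicity $f_\iota\ge F_0(-1)$, so $\|T_\iota^{-1}\|\le C$. Parseval's identity and Lemma 2.1(iii) give

$$\begin{aligned}K(Q_1,Q_0)+K(Q_0,Q_1)&=\tfrac12\operatorname{tr}\{T_0^{-1}(T_1-T_0)T_1^{-1}(T_1-T_0)\}\\&\le Cn\int_0^h\|f_1-f_0\|^2d\lambda\le Cnhs^{2k}\le C_1\gamma\ell_n\end{aligned}$$

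for large $n$, where $C_1$ does not depend on $\gamma$.

Let $\mathcal A$ be the event that the estimator is at distance at least $u$ from the value of $d_j$ under $Q_0$. The two risks are at least $u^2Q_0(\mathcal A)$ and $u^2Q_1(\mathcal A^c)$, and $u^2\ge c(\gamma\ell_n/n)^{2r/k}$.

For (a), take $\gamma=1/(2C_1)$. Pinsker's inequality gives $Q_0(\mathcal A)+Q_1(\mathcal A^c)\ge1/2$.

For (b), take $\gamma=\eta/(4C_1)$. The hypothesis gives $Q_0(\mathcal A)\le n^{-\eta}$ for large $n$. By the data processing inequality,

$$Q_1(\mathcal A)\le\frac{K(Q_1,Q_0)+\log2}{\eta\log n}\le\frac12$$

for large $n$. So the risk under $Q_1$ is at least $u^2/2$. $\square$

## 3 Upper bound.

Our estimators fit a matrix power law to averages of the periodogram, a statistic used for scalar series by Robinson (1994). With $\lambda_j=2\pi j/n$ and $1\le m\le n/8$, put

$$w(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-it\lambda},\qquad S_m=\frac1m\sum_{j=m+1}^{2m}w(\lambda_j)w(\lambda_j)^* .$$

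The matrix $S_m$ does not depend on the mean of the series. When $\Delta\equiv0$, the average of (1.1) over $[\lambda_m,2\lambda_m]$ is

$$\Sigma_m(\theta)=P\lambda_m^{-D}\,\Omega\,\lambda_m^{-D^T}P^T,\qquad \Omega=\int_1^2u^{-D}\Gamma u^{-D^T}du . \tag{3.1}$$

Both $\Omega$ and $\Omega^{-1}$ are bounded on $\Theta$. We measure the lack of fit by

$$e_m(\theta)=\|\Sigma_m(\theta)^{-1/2}S_m\Sigma_m(\theta)^{-1/2}-I\| .$$

The fit is carried out over a set $\Theta'$, equal to $\Theta$ or $\Theta_+$. The constants $N$ and $A$ below come from Lemmas 3.1 and 3.2, and depend only on $p,M,\delta$. For an integer $m$ write $m_l=\lceil me^{-l/N}\rceil$, $0\le l\le N$.

*Known $\beta$.* Take $m=\lfloor n^{2r}/8\rfloor$. Let $\hat\theta\in\Theta'$ minimize $\max_l e_{m_l}(\theta)$ to within $1/n$.

*Unknown $\beta$.* Let $\hat m$ be the largest integer in $[3\log n,\,n/8]$ for which some $\theta\in\Theta'$ satisfies

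$$e_m(\theta)<5A(\log n/m)^{1/2}\qquad\text{for all integers } m\in[3\log n,\ \hat m]. \tag{3.2}$$

Let $\hat\theta$ be such a $\theta$. This is a goodness-of-fit version of the method of Lepskii (1990): it uses the widest range of frequencies that a single power law can explain.

For measurability, take $\hat\theta$ to be the first suitable term of a fixed dense sequence in $\Theta'$. Let $\hat d_1\le\dots\le\hat d_p$ be its memory parameters. Put $\hat d_j=0$ if the definition is void.

**Theorem 3.1** *Let $\phi_n=n^{-r}$ for the first estimator and $\phi_n=(\log n/n)^r$ for the second. There is a constant $C=C(p,M,\delta,g)$ such that the following hold for all $\beta>0$ and $n\ge2$.*

*(a) Let $\Theta'=\Theta$. For every $k\le p$ and $f\in\mathcal F(\beta,\Theta(k,g))$,*

$$E_f\max_j(\hat d_j-d_j)^2\le C\phi_n^{2/k}.$$

*In particular, the risk is at most $C(p,M,\delta)\,\phi_n^{2/p}$ on all of $\mathcal F(\beta,\Theta)$.*

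*(b) Let $\Theta'=\Theta$ and $f\in\mathcal F(\beta,\Theta)$. If $D$ is diagonal and any two of the $d_j$ are either equal or at least $g$ apart, the same risk is at most $C\phi_n^2$.*

*(c) Let $\Theta'=\Theta_+$. For every $f\in\mathcal F(\beta,\Theta_+)$, the same risk is at most $C\phi_n^2$.*

Theorems 2.1 and 3.1 together prove the table in Section 1. Neither estimator uses $k$ or $g$. Part (b) reconciles the table with fixed-parameter theory: at each fixed diagonal $D$ the scalar rate is attained, but for $p\ge2$ it cannot be attained uniformly over $\Theta_0$.

Our results concern rates only. We have not tracked how the constants depend on $p$, and computing $\hat\theta$ requires a nonconvex search.

The proof rests on two lemmas. The first is deterministic. For square matrices $Y,Z$ of the same size, let $\partial(Y,Z)$ be the largest difference between the correspondingly ordered real parts of their eigenvalues.

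**Lemma 3.1** *For each $L\ge1$ there is an integer $N=N(p,L)$ with the following property. Let $D,\tilde D$ be real $p\times p$ matrices of norm at most $L$. Let $\Omega,\tilde\Omega$ be Hermitian with eigenvalues in $[L^{-1},L]$. Suppose that*

$$\|e^{x\tilde D}\tilde\Omega e^{x\tilde D^T}-e^{xD}\Omega e^{xD^T}\|\le\varepsilon$$

*for all $x$ in a $(2/N)$-dense subset of $[0,1]$. Then, with $C=C(p,L,\delta,g)$:*

*(a) If $D$ is $(k,g)$-spaced, then $\partial(D,\tilde D)\le C\varepsilon^{1/k}$. In all cases $\partial(D,\tilde D)\le C(p,L)\,\varepsilon^{1/p}$.*

*(b) If $D$ is diagonal and its diagonal entries are pairwise equal or at least $g$ apart, then $\partial(D,\tilde D)\le C\varepsilon$.*

*(c) Suppose that $e^{i\pi D/2}\Omega e^{-i\pi D^T/2}$ and $e^{i\pi\tilde D/2}\tilde\Omega e^{-i\pi\tilde D^T/2}$ are real, and that all eigenvalues of $D$ and $\tilde D$ have real part in $[\delta-\frac12,\frac12-\delta]$. Then $\|\tilde D-D\|\le C\varepsilon$.*

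The matrices $sZ_0$ and $sZ_1$ from Lemma 2.1, with $k=p$ and $s\to0$, show that the exponent $1/p$ is sharp.

**Lemma 3.2** *There is a constant $A=A(p,M,\delta)$ with the following property. Let $\beta>0$, and let $f\in\mathcal F(\beta,\Theta)$ have parameter $\theta$. For $1\le m\le n/8$ and $y\ge1$,*

$$\Pr\nolimits_f\Big\{e_m(\theta)>A\big[(4m/n)^\beta+(y/m)^{1/2}+y/m\big]\Big\}\le2p^2e^{-y}.$$

PROOF OF THEOREM 3.1: Let $\theta$ be the true parameter. Put $a=1/k$ in case (a), and $a=1$ in cases (b) and (c). We first show that, for $3N\le m\le n/8$ and $\tilde\theta\in\Theta'$,

$$\max_l\max\{e_{m_l}(\theta),e_{m_l}(\tilde\theta)\}\le\varepsilon\quad\Longrightarrow\quad\partial(D,\tilde D)\le C\varepsilon^a. \tag{3.3}$$

Since $\partial(D,\tilde D)\le1$, we may assume $\varepsilon\le1/2$. Comparing both models with $S_{m_l}$ gives

$$(1+4\varepsilon)^{-1}\Sigma_{m_l}(\theta)\le\Sigma_{m_l}(\tilde\theta)\le(1+4\varepsilon)\Sigma_{m_l}(\theta). \tag{3.4}$$

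Put $Q=P\lambda_m^{-D}$ and $x_l=\log(m/m_l)$. By (3.1),

$$\Sigma_{m_l}(\theta)=Qe^{x_lD}\Omega e^{x_lD^T}Q^T .$$

Define $\tilde Q,\tilde\Omega$ likewise and let $R=Q^{-1}\tilde Q$. For $l=0$, (3.4) gives $\Omega/3\le R\tilde\Omega R^T\le3\Omega$. Hence $R$ and $R^{-1}$ are bounded in terms of $p$ and $M$.

The pairs $(D,\Omega)$ and $(R\tilde DR^{-1},R\tilde\Omega R^T)$ therefore meet the bounds of Lemma 3.1 with some $L=L(p,M)$. This $L$ fixes $N$. Since $|x_l-l/N|\le3/m\le1/N$, the $x_l$ are $(2/N)$-dense in $[0,1]$. By (3.4), the two curves differ by at most $C\varepsilon$ at these points.

Lemma 3.1 now gives (3.3) in cases (a) and (b). In case (c), the phase condition passes from $\Gamma$ to $\Omega$ and is preserved by the real change of basis $R$. Thus $\|R\tilde DR^{-1}-D\|\le C\varepsilon$. As $D$ is diagonal, (3.3) follows from Lemma 4.1(iii) below.

Consider the first estimator. If $m<3N$, then $\phi_n$ is bounded away from zero and there is nothing to prove. Otherwise $(4m_l/n)^\beta\le n^{-r}$, and integrating the tail bound of Lemma 3.2 gives

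$$E_f\max_le_{m_l}(\theta)^2\le Cn^{-2r}.$$

Apply (3.3) with $\tilde\theta=\hat\theta$ and $\varepsilon=\max_le_{m_l}(\theta)+1/n$. Jensen's inequality gives the risk bound $C\phi_n^{2a}$.

For the second estimator, put $m^*=\lfloor\phi_n^{-2}\log n/8\rfloor$. Then $m^*\le n/8$, and

$$(4m/n)^\beta\le(\log n/m)^{1/2}\qquad\text{for } m\le m^*.$$

As before, we may assume that $\phi_n$ is small enough for $m^*\ge\max(3N,9\log n)$.

Use Lemma 3.2 with $y=3\log n$ and take a union bound over $m$. Outside an event of probability $2p^2n^{-2}$, the true $\theta$ satisfies the inequality in (3.2) for all $m\in[3\log n,m^*]$. Then $\hat m\ge m^*$, so $\hat\theta$ satisfies the same inequalities. Now (3.3) applies with $m=m^*$ and $\varepsilon=C\phi_n$. The loss never exceeds one, so the risk is at most

$$C\phi_n^{2a}+2p^2n^{-2}\le C'\phi_n^{2a}.\qquad\square$$

## 4 Additional lemmas.

The aim of this section is Lemma 4.5, which is the core of Lemma 3.1.

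Write $|Z|$ for the Frobenius norm. Orthogonality and distance between matrices refer to this norm. Put $\operatorname{ad}_DZ=[D,Z]=DZ-ZD$ and $\operatorname{Sym}Z=(Z+Z^T)/2$.

If $Z$ has eigenvalues $\mu_j$, its departure from normality, in the sense of Henrici, is

$$\operatorname{dep}Z=\Big(|Z|^2-\sum_j|\mu_j|^2\Big)^{1/2}.$$

This is the norm of the strictly upper triangular part of any Schur form of $Z$. So $Z$ lies within $\operatorname{dep}Z$ of a normal matrix with the same eigenvalues. The first lemma collects known facts; for (i) see László (1994).

**Lemma 4.1** *(i) $\operatorname{dep}Z\le(1+\sqrt p)(\operatorname{dep}Y+|Z-Y|)$.*

*(ii) If $H$ is real, skew-symmetric and commutes with $K$, then $\operatorname{dep}(H+K)=\operatorname{dep}K$ and $\partial(H+K,K)=0$.*

*(iii) If every matrix on the segment from $Y$ to $Z$ has all its eigenvalues within $\eta$ of the spectrum of $Y$, then $\partial(Y,Z)\le2p\eta$. For all $Y,Z$, $\partial(Y,Z)\le2p(\operatorname{dep}Y+|Z-Y|)$.*

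PROOF OF LEMMA 4.1: (i) Take a normal $Y'$ with $|Z-Y'|\le\operatorname{dep}Y+|Z-Y|$, and work in a Schur basis of $Z$. For each partition into leading and trailing coordinates, the two off-diagonal blocks of a normal matrix have equal norms. Summing over these partitions gives

$$\sum_{a<b}(b-a)|Y'_{ab}|^2=\sum_{a>b}(a-b)|Y'_{ab}|^2\le p|Z-Y'|^2 .$$

The triangle inequality gives (i).

(ii) Triangularize $H$ and $K$ by one unitary matrix. Being normal, $H$ becomes diagonal, with imaginary entries.

(iii) Consider the closed discs of radius $\eta$ about the eigenvalues of $Y$. The number of eigenvalues in each component of their union is constant along the segment. Each component has diameter at most $2p\eta$, which gives the first claim. For the second, replace $Y$ by a normal matrix with the same eigenvalues at distance $\operatorname{dep}Y$. The eigenvalues of a perturbation of a normal matrix lie within the norm of the perturbation of its spectrum. $\square$

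From now on a *group* is a closed connected subgroup $\mathcal G$ of $SO(p)$. We use the following notation.

* $\mathfrak g$ is its Lie algebra.
* $\mathfrak z$ is the algebra of all real $p\times p$ matrices that commute with $\mathfrak g$. It is closed under transposition.
* $\nu=\nu(\mathcal G)$ is the largest multiplicity of an irreducible complex representation of $\mathcal G$ in $\mathbb C^p$.

By Schur's lemma, the complexification $\mathfrak z_{\mathbb C}$ is $*$-isomorphic to a direct sum of full matrix algebras of sizes at most $\nu$.

**Lemma 4.2** *For $K\in\mathfrak z$ there is a continuous family of positive definite matrices $R_t\in\mathfrak z$, $0<t\le1$, such that $R_1=I$ and*

$$\|R_t\|\,\|R_t^{-1}\|\le t^{1-\nu},\qquad\operatorname{dep}(R_tKR_t^{-1})\le t\operatorname{dep}K .$$

PROOF OF LEMMA 4.2: Put $K$ in Schur form in each summand of $\mathfrak z_{\mathbb C}$. This yields orthogonal projections $E_1,\dots,E_\nu\in\mathfrak z_{\mathbb C}$ with sum $I$, such that $E_aKE_b=0$ for $a>b$ and each $E_aKE_a$ is normal. For positive definite $\Pi$ define

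$$\psi(\Pi)=\operatorname{dep}^2(\Pi^{1/2}K\Pi^{-1/2})=\operatorname{tr}(K^T\Pi K\Pi^{-1})-\sum_j|\mu_j|^2,$$

where the $\mu_j$ are the eigenvalues of $K$. Let $\Pi_t=\sum_at^{-2a}E_a$. Conjugation by $\Pi_t^{1/2}$ multiplies $E_aKE_b$ by $t^{b-a}$. As $K$ is real,

$$\psi(\bar\Pi_t)=\psi(\Pi_t)\le t^2\operatorname{dep}^2K .$$

To get a real matrix we use a convexity argument of Kempf and Ness (1979). Write $\Pi_t=YY^*$ and $\bar\Pi_t=Ye^\Xi Y^*$, with $\Xi$ real and diagonal. Up to an additive constant, $u\mapsto\psi(Ye^{u\Xi}Y^*)$ is a sum of real exponentials with nonnegative coefficients. It is therefore convex.

At $u=1/2$ the argument of $\psi$ is the geometric mean

$$G_t=\Pi_t^{1/2}\big(\Pi_t^{-1/2}\bar\Pi_t\Pi_t^{-1/2}\big)^{1/2}\Pi_t^{1/2}\in\mathfrak z_{\mathbb C}.$$

Hence $\psi(G_t)\le t^2\operatorname{dep}^2K$. The geometric mean is symmetric and monotone in its two arguments (Bhatia, 2007, Chapter 4). So $G_t$ is real and $t^{-2}I\le G_t\le t^{-2\nu}I$. Take $R_t=G_t^{1/2}$. $\square$

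Let $\ell(\mathcal G)$ be the greatest number of strict inclusions in a chain of closed connected subgroups of $\mathcal G$. It is subadditive on products, because at each step of a chain in a product either the image or the kernel of the first projection loses dimension.

Burness, Liebeck and Shalev (2020, Theorem 1) computed $\ell$ for the compact simple groups. Together with the elementary values $\ell(SO(2))=1$ and $\ell(SO(4))=4$, their result gives $\ell(SO(q))=q+\lfloor q/4\rfloor-1$. We need only the consequence

$$\ell(SO(q))\le2q-3,\qquad q\ge2. \tag{4.1}$$

An *admissible group* is a group

$$\mathcal G=\mathcal K\times SO(V_1)\times\dots\times SO(V_s),\qquad s\ge0,$$

given together with an orthogonal decomposition $\mathbb R^p=V_0\oplus V_1\oplus\dots\oplus V_s$ such that:

* $\dim V_i\ge2$ for $i\ge1$, while $V_0$ may be zero;
* $\mathcal K\subset SO(V_0)$, and each nontrivial real irreducible representation of $\mathcal K$ that occurs in $V_0$ occurs at least twice.

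The multiplicity condition is inherited by subgroups of $\mathcal K$. The *index* of $\mathcal G$ is

$$\rho=\rho(\mathcal G)=\ell(\mathcal K)+\sum_{i=1}^s(\dim V_i-1).$$

Thus $SO(p)$ is admissible with index $p-1$.

**Lemma 4.3** *Let $\mathcal G$ be admissible.*

*(i) $\nu+\rho\le p$.*

*(ii) If $K\perp\mathfrak g$ and $K\notin\mathfrak z$, then $\mathfrak c=\{H\in\mathfrak g:[H,K]=0\}$ is contained in the Lie algebra of an admissible group of smaller index.*

PROOF OF LEMMA 4.3: (i) Let $U$ range over the distinct nontrivial real irreducible constituents of $V_0$. Let $q_U\ge2$ be the dimension of $U$, $n_U\ge2$ its multiplicity, and $\mathcal K_U$ the image of $\mathcal K$ in $SO(U)$. Let $n_0$ be the multiplicity of the trivial representation. By subadditivity,

$$p-\rho\ge s+n_0+\sum_U\{n_Uq_U-\ell(\mathcal K_U)\}.$$

The complex constituents of $V_1,\dots,V_s$ have multiplicity one, so the first two terms account for these and for the trivial representation. By (4.1), the term for $U$ is at least $(n_U-2)q_U+3\ge n_U$.

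The complex constituents of $U$ have multiplicity $n_U$ unless $U$ is of quaternionic type, when the multiplicity is $2n_U$. In that case $q_U\ge4$ and $\mathcal K_U\ne SO(U)$. The term for $U$ is then at least $4(n_U-2)+4\ge2n_U$. This proves (i).

(ii) The elements of $\mathfrak c$ are block diagonal and skew-symmetric. They therefore commute with every block of $K$ and of $K^T$. For $i\ge1$ the diagonal block $K_{ii}$ is symmetric, because $K\perp\mathfrak g$. Let $J$ range over the blocks of $K$ and $K^T$ that map some $V_i$, $i\ge1$, into a different $V_j$. There are three cases.

*Case 1: some $K_{ii}$ or $J^TJ$ is not scalar on $V_i$, $i\ge1$.* Split $V_i$ into an eigenspace of that matrix and its orthogonal complement. Both pieces are $\mathfrak c$-invariant. Move any one-dimensional piece to $V_0$, with trivial action. The index falls by one.

*Case 2: all these matrices are scalar, and some $J\ne0$.* After rescaling, $J:V_i\to V_j$ is an isometry. Put $q=\dim V_i$.

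If $j\ge1$, then $JJ^T$ is also scalar, so $J$ is onto. Replace $SO(V_i)\times SO(V_j)$ by the copy of $SO(q)$ that commutes with $J$. Absorb this copy into $\mathcal K$, and $V_i\oplus V_j$ into $V_0$. The new group is admissible. By (4.1), the index falls by at least $2(q-1)-(2q-3)=1$.

If $j=0$, replace $\mathcal K\times SO(V_i)$ by the identity component $\mathcal K'$ of its subgroup commuting with $J$, and absorb $V_i$ into $V_0$. An element of $\mathcal K'$ is determined by its action on the old $V_0$, so $\ell(\mathcal K')\le\ell(\mathcal K)$. As a representation of $\mathcal K'$, the space $V_i$ is isomorphic to $JV_i\subset V_0$. Hence the new group is admissible, and the index falls by at least $q-1$.

*Case 3: all $K_{ii}$, $i\ge1$, are scalar and all $J$ vanish.* Since $K\notin\mathfrak z$, the block $K_{00}$ does not commute with $\mathcal K$. Replace $\mathcal K$ by the identity component of the centralizer of $K_{00}$ in $\mathcal K$. This lowers $\ell(\mathcal K)$.

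In each case the new Lie algebra contains $\mathfrak c$. $\square$

The next lemma makes part (ii) quantitative, by the usual slice argument for compact groups.

**Lemma 4.4** *For each admissible $\mathcal G$ there are a constant $C$ and a finite list of admissible groups of smaller index with the following property. For every nonzero $K\perp\mathfrak g+\mathfrak z$, some orthogonal conjugate of a listed group has a Lie algebra $\mathfrak g'$ such that*

$$\operatorname{dist}(H,\mathfrak g')\le C\,|[H,K]|/|K|\qquad\text{for all }H\in\mathfrak g .$$

PROOF OF LEMMA 4.4: We may assume $|K|=1$. The group $\mathcal G$ acts by conjugation on the unit sphere of $(\mathfrak g+\mathfrak z)^\perp$. Fix $K_*$ on this sphere, with centralizer $\mathfrak c$ in $\mathfrak g$. There is $c_*>0$ such that $|[H,K_*]|\ge c_*\operatorname{dist}(H,\mathfrak c)$ for $H\in\mathfrak g$.

Let $K$ be at distance less than $c_*/4$ from the orbit of $K_*$. Conjugating $K_*$ and $\mathfrak c$, we may assume that $K_*$ is a nearest point of the orbit. Then $Y=K-K_*$ is orthogonal to the tangent space $[\mathfrak g,K_*]$.

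Write $H=H'+H''$ with $H'\in\mathfrak c$ and $H''\perp\mathfrak c$. Then

$$[H,K]=[H'',K_*]+[H',Y]+[H'',Y].$$

The operator $\operatorname{ad}_{H'}$ is skew-adjoint and preserves $[\mathfrak g,K_*]$. So the second term is orthogonal to the first. The third has norm at most $c_*|H''|/2$. Hence $|[H,K]|\ge c_*|H''|/2$.

Finitely many such neighbourhoods of orbits cover the sphere. Apply Lemma 4.3(ii) to each of the corresponding matrices $K_*$. $\square$

**Lemma 4.5** *Let $D,B$ be real $p\times p$ matrices with $\|D\|\le L$, and let $0<\varepsilon\le1$. If*

$$|\operatorname{Sym}(\operatorname{ad}_D^jB)|\le\varepsilon,\qquad 0\le j<p^2,$$

*then $\partial(D,D+B)\le C(p,L)\,\varepsilon^{1/p}$.*

The matrix $B$ need not be small. The proof descends through a chain of groups, a device reminiscent of the chains of isotropy algebras in Singer (1960). Between descents it changes basis to bring $D$ closer to a normal matrix. Both operations enlarge the error. Lemma 4.3(i) shows that a single allowance of $p-1$ powers covers the two together.

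PROOF OF LEMMA 4.5: Put $\eta=\varepsilon^{1/p}$. We repeatedly conjugate $D$ and $B$ by a common real matrix, which does not change $\partial(D,D+B)$. We maintain an admissible group $\mathcal G$ and a number $\sigma\in[\eta,1]$ such that

$$\operatorname{dep}D\le C\sigma, \tag{4.2}$$

$$\operatorname{dist}(\operatorname{ad}_D^jB,\mathfrak g)\le C\xi\quad(0\le j<p^2),\qquad\text{where }\ \xi=\varepsilon\,\sigma^{-(p-1-\rho(\mathcal G))}. \tag{4.3}$$

Both hold at the start, with $\mathcal G=SO(p)$ and $\sigma=1$.

Three facts hold at every stage. First, $\xi\le\eta$. Second, the eigenvalues of $D$ never change, so (4.2) keeps $|D|$ bounded. Third, the characteristic polynomial of $\operatorname{ad}_D$ has bounded coefficients, so (4.3) extends to $j=p^2$ by the Cayley–Hamilton theorem.

Let $G$ be the orthogonal projection of $D$ on $\mathfrak g$. Let $K_0$ be the average of the $\mathcal G$-conjugates of $D-G$. This is the projection of $D-G$ on $\mathfrak z$, and it is orthogonal to $\mathfrak g$. Thus

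$$D=G+K_0+K_1,\qquad G\in\mathfrak g,\quad K_0\in\mathfrak z\cap\mathfrak g^\perp,\quad K_1\perp\mathfrak g+\mathfrak z . \tag{4.4}$$

Let $H_j$ be the projection of $\operatorname{ad}_D^jB$ on $\mathfrak g$. By (4.3), for $j<p^2$ the matrix

$$[D,H_j]=[G,H_j]+[K_1,H_j]$$

is within $C\xi$ of $\mathfrak g$. The first term on the right lies in $\mathfrak g$ and the second is orthogonal to $\mathfrak g$. Hence

$$|[K_1,H_j]|\le C\xi,\qquad 0\le j<p^2 . \tag{4.5}$$

*Descent.* Suppose $|K_1|\ge\sigma$. By Lemma 4.4 and (4.5), there is an admissible group of smaller index whose Lie algebra is within $C\xi/\sigma$ of every $H_j$. Replace $\mathcal G$ by this group. Since $\sigma\le1$, both (4.2) and (4.3) still hold.

*Change of basis.* Suppose $|K_1|<\sigma$. Lemma 4.1(i),(ii) and (4.2) give

$$\operatorname{dep}K_0=\operatorname{dep}(G+K_0)\le C\sigma .$$

Apply Lemma 4.2 to $K_0$. Decrease $t$ from $1$ until either $|R_tK_1R_t^{-1}|=t\sigma$ or $t\sigma=\eta$. Then conjugate $D$ and $B$ by $R_t$, and replace $\sigma$ by $t\sigma$.

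This conjugation fixes each element of $\mathfrak g$ and preserves $\mathfrak z$. It also preserves $\mathfrak g^\perp$ and $\mathfrak z^\perp$. Indeed, $\mathfrak g$ and $\mathfrak z$ are closed under transposition, so their orthogonal complements can be defined by the invariant form $\operatorname{tr}(YZ)$. The new decomposition (4.4) is therefore the conjugate of the old one. With the new $\sigma$, it satisfies

$$\operatorname{dep}K_0\le C\sigma,\qquad|K_1|\le\sigma. \tag{4.6}$$

Lemma 4.1 now gives (4.2). The distances in (4.3) have grown by a factor of at most $t^{1-\nu}$. By Lemma 4.3(i) this is at most $t^{-(p-1-\rho)}$, which is exactly the factor by which $\xi$ has grown. So (4.3) holds too.

If now $\sigma=\eta$, stop. Otherwise $|K_1|=\sigma$, and a descent follows.

*Termination.* Each descent lowers the index, so there are at most $p-1$ descents and at most $p$ changes of basis. By Lemma 4.4, only finitely many groups can occur up to orthogonal conjugation. All constants therefore depend on $p$ and $L$ alone.

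At the stop, (4.6) holds with $\sigma=\eta$, and $|B-H_0|\le C\xi\le C\eta$. Thus $D$ is within $C\eta$ of $G+K_0$, and $D+B$ is within $C\eta$ of $(G+H_0)+K_0$. Both $G$ and $G+H_0$ are skew-symmetric and commute with $K_0$. Lemma 4.1(ii),(iii) gives

$$\partial(D,K_0)\le C\eta,\qquad\partial(D+B,K_0)\le C\eta .$$

The triangle inequality completes the proof. $\square$

## 5 Proofs of Lemmas 3.1 and 3.2.

PROOF OF LEMMA 3.1: We may assume that $\varepsilon$ is small and positive. For complex $z$ put

$$F(z)=e^{zD}\Omega e^{zD^T},\qquad E(z)=e^{z\tilde D}\tilde\Omega e^{z\tilde D^T}-F(z),\qquad B=\tilde D-D .$$

*Step 1: extension to a disc.* By the Cayley–Hamilton theorem, each entry of $E$ solves a monic linear differential equation of order $2p^2$ with bounded constant coefficients. The supremum over $[0,1]$ of the modulus of a solution is continuous in the coefficients and the initial data. It is positive when the initial data have norm one. By compactness, the initial data are bounded by a constant times this supremum. Hence

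$$\sup_{|z|\le5}\|E(z)\|\le C_1\sup_{[0,1]}\|E\|,\qquad C_1=C_1(p,L).$$

By Cauchy's estimate, the same bound holds for $E'$ on $[0,1]$. Take $N\ge4C_1$. Then $\sup_{[0,1]}\|E\|\le\varepsilon+\frac12\sup_{[0,1]}\|E\|$, and so

$$\sup_{|z|\le5}\|E(z)\|\le C\varepsilon. \tag{5.1}$$

*Step 2: the exponent $1/p$.* For (a) and (b) we may replace $\Omega,\tilde\Omega$ by their real parts. After a real change of basis with bounded condition number, we may also assume $\Omega=I$. Differentiation gives

$$BF+FB^T=E'-\tilde DE-E\tilde D^T .$$

Multiply by $e^{-zD}$ on the left and by $e^{-zD^T}$ on the right. By (5.1), $\operatorname{Sym}(e^{-zD}Be^{zD})=O(\varepsilon)$ for $|z|\le1$. Cauchy's estimates now give

$$|\operatorname{Sym}(\operatorname{ad}_D^jB)|\le C\varepsilon,\qquad0\le j\le2p^2 . \tag{5.2}$$

Lemma 4.5 yields $\partial(D,\tilde D)\le C(p,L)\,\varepsilon^{1/p}$.

*Step 3: separation into clusters.* Cut the list $d_1\le\dots\le d_p$ at every gap of length at least $g/p$, and call the pieces clusters. Choose $\tau\in(0,g/p)$ at distance at least $c(p,g)>0$ from all the differences $d_i-d_j$.

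Write $B=B^++B^-+B^0$, using the spectral projections of $\operatorname{ad}_D$ for the regions $\operatorname{Re}\zeta>\tau$, $\operatorname{Re}\zeta<-\tau$ and $|\operatorname{Re}\zeta|<\tau$. These projections are real polynomials in $\operatorname{ad}_D$ of degree less than $p^2$, with bounded coefficients. To see this, expand the resolvent by the Cayley–Hamilton theorem and integrate over rectangles that are symmetric about the real axis and stay a fixed distance from the spectrum. It follows that (5.2) holds for each of $B^+$, $B^-$ and $B^0$, for $j<p^2$.

The matrix $B^+$ maps each generalized eigenspace of $D$ into the sum of those whose eigenvalues have strictly larger real part. So it is nilpotent, and $\operatorname{tr}\{(B^+)^2\}=0$. This says that its symmetric and skew-symmetric parts have equal norms. Hence $|B^+|\le C\varepsilon$. The same holds for $B^-$, so

$$|\tilde D-(D+B^0)|\le C\varepsilon. \tag{5.3}$$

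Let $U$ be the real $D$-invariant subspace belonging to a cluster. Since $\tau<g/p$, it is invariant under $B^0$. Give $U$ the induced inner product. The symmetric part of the restriction of $\operatorname{ad}_D^jB^0$ to $U$ is the compression of $\operatorname{Sym}(\operatorname{ad}_D^jB^0)$. Hence the restrictions of $D$ and $B^0$ satisfy the hypothesis of Lemma 4.5, with $C\varepsilon$ in place of $\varepsilon$.

*Step 4: parts (a) and (b).* If $D$ is $(k,g)$-spaced, every cluster has at most $k$ members. Applying Lemma 4.5 on each $U$ gives

$$\partial(D,D+B^0)\le C\varepsilon^{1/k}.$$

For small $\varepsilon$ the matrix $D+B^0$ is therefore $(k,g/2)$-spaced. So at most $k$ of its eigenvalues lie within $g/5$ of any given point.

Let $\zeta$ be an eigenvalue of a matrix on the segment from $D+B^0$ to $\tilde D$. By (5.3), $|\det(\zeta I-D-B^0)|\le C\varepsilon$. Hence $\zeta$ is within $C\varepsilon^{1/k}$ of the spectrum of $D+B^0$. Lemma 4.1(iii) completes the proof of (a).

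In case (b), each $U$ is an eigenspace of $D$. On it, $D+B^0$ is within $C\varepsilon$ of that eigenvalue times the identity plus a skew-symmetric matrix. Orthonormal bases of the spaces $U$ combine into a basis with bounded condition number, since these spaces were orthogonal before the change of basis in Step 2. By (5.3), in this basis $\tilde D$ is within $C\varepsilon$ of a normal matrix whose eigenvalues have real parts $d_1,\dots,d_p$. Lemma 4.1(iii) gives (b).

*Step 5: part (c).* Return to the original $\Omega$ and $\tilde\Omega$. Put $W(z)=e^{-zD}e^{z\tilde D}$. The phase conditions say that

$$\bar\Omega=e^{i\pi D}\Omega e^{-i\pi D^T},\qquad\bar{\tilde\Omega}=e^{i\pi\tilde D}\tilde\Omega e^{-i\pi\tilde D^T}.$$

By (5.1), both $\overline{E(0)}$ and $E(-i\pi)$ are $O(\varepsilon)$. These two bounds give, respectively,

$$W(i\pi)\,\tilde\Omega\,W(-i\pi)^T=\Omega+O(\varepsilon),\qquad W(-i\pi)\,\tilde\Omega\,W(-i\pi)^T=\Omega+O(\varepsilon).$$

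Subtracting, we find $W(i\pi)-W(-i\pi)=O(\varepsilon)$.

Let $\mathcal L$ be the operator $Z\mapsto Z\tilde D-DZ$. Then $W(z)=e^{z\mathcal L}I$, so $\sin(\pi\mathcal L)I=O(\varepsilon)$. The operator $\mathcal L$ is bounded, and its spectrum lies in $|\operatorname{Re}\zeta|\le1-2\delta$. The function $\varphi(\zeta)=\zeta/\sin\pi\zeta$ is analytic on $|\operatorname{Re}\zeta|<1$. Cauchy's formula, with Cramer's rule for the resolvent, gives $\|\varphi(\mathcal L)\|\le C$. Therefore

$$B=\mathcal LI=\varphi(\mathcal L)\sin(\pi\mathcal L)I=O(\varepsilon).\qquad\square$$

PROOF OF LEMMA 3.2: Let $Y_t=\lambda_m^DP^{-1}(X_t-EX_t)$. Let $f_Y$ be its spectral density, and define $w_Y$ and $S_Y$ from $Y_t$ as $w$ and $S_m$ were defined from $X_t$. By (3.1),

$$e_m(\theta)=\|\Omega^{-1/2}S_Y\Omega^{-1/2}-I\|\le C\|S_Y-\Omega\| .$$

The Schur form of $D$ gives $\|e^{xD}\|\le C(1+|x|)^{p-1}e^{(1/2-\delta)|x|}$. Hence

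$$\|f_Y(\lambda)\|\le C\max(|\lambda|/\lambda_m,\ \lambda_m/|\lambda|)^{1-\delta}. \tag{5.4}$$

*The mean.* Let $\Phi(u)=(2\pi n)^{-1}|\sum_{t=1}^ne^{itu}|^2$ be the Fejér kernel. It has integral one, and $\Phi(u)\le C/(nu^2)$ for $|u|\le3\pi/2$. We have

$$ES_Y=\int_{-\pi}^\pi\kappa f_Y,\qquad \kappa(\lambda)=\frac1m\sum_{j=m+1}^{2m}\Phi(\lambda-\lambda_j).$$

On $J=[\lambda_m/2,3\lambda_m]$ the function $f_Y$ is bounded. Outside $J$ we have $\kappa(\lambda)\le Cn^{-1}(|\lambda|+\lambda_m)^{-2}$. By (5.4),

$$\int_{[-\pi,\pi]\setminus J}\kappa\,\|f_Y\|\le C/m. \tag{5.5}$$

Let $\chi$ be the uniform density on $[\lambda_m,2\lambda_m]$. The identity $\sum_{j=1}^n\Phi(\lambda-\lambda_j)=n/(2\pi)$ shows that $\kappa\le1/\lambda_m$. So $\int|\kappa-\chi|$ is twice the mass of $\kappa$ outside $[\lambda_m,2\lambda_m]$, which gives

$$\int|\kappa-\chi|\le\frac Cm\sum_{j=m+1}^{2m}\frac1{1+\min(j-m,2m-j)}\le\frac{C\log(2m)}m .$$

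The bound on $\Delta$ gives $\|\int\chi f_Y-\Omega\|\le C(2\lambda_m/\pi)^\beta=C(4m/n)^\beta$. Together with (5.5), these estimates yield

$$\|ES_Y-\Omega\|\le C\{(4m/n)^\beta+m^{-1/2}\}. \tag{5.6}$$

*The fluctuation.* Fix a unit vector $v\in\mathbb C^p$ and put $z_j=v^*w_Y(\lambda_j)$ for $m<j\le2m$. For a unit vector $(c_j)\in\mathbb C^m$ define

$$q(\lambda)=(2\pi n)^{-1/2}\sum_jc_j\sum_{t=1}^ne^{it(\lambda-\lambda_j)} .$$

Orthogonality gives $\int|q|^2=1$, and the Cauchy–Schwarz inequality gives $|q|^2\le m\kappa$. Using the first fact on $J$, and the second with (5.5) outside $J$, we obtain

$$E\Big|\sum_jc_jz_j\Big|^2=\int|q|^2\,v^*f_Yv\le C .$$

The real and imaginary parts of the $z_j$ therefore form a Gaussian vector whose covariance matrix has norm at most $C$. Hence $m\,v^*S_Yv$ is distributed as $\sum_{l=1}^{2m}a_l\zeta_l^2$, with $0\le a_l\le C$ and independent standard normal $\zeta_l$. Lemma 1 of Laurent and Massart (2000) implies

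$$\Pr\Big\{\Big|\sum_la_l(\zeta_l^2-1)\Big|>2\Big(y\sum_la_l^2\Big)^{1/2}+2y\max_la_l\Big\}\le2e^{-y}.$$

So, outside an event of probability $2e^{-y}$,

$$|v^*(S_Y-ES_Y)v|\le C\{(y/m)^{1/2}+y/m\}.$$

By polarization, the norm of a Hermitian matrix is at most $C$ times the largest modulus of its quadratic form over $p^2$ fixed unit vectors. A union bound over these vectors, together with (5.6), completes the proof. $\square$
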